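# Distributed Gibbs Sampling with Quadratic Costs on Any Number of Shared Resources: The Worst-Case Temperature Threshold Has Order log N

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Server-level controllers such as COCA solve a mixed-integer problem in each time slot by Gibbs sampling, with no polynomial bound on the convergence time. We determine, up to a constant factor, the temperature above which a convex quadratic coupling guarantees fast convergence.

Suppose that $N$ servers with arbitrary private costs share any number of resources. Let $\rho$ be the largest change that one server can make to the resource vector, measured in the norm of the quadratic cost. At temperature at least $200\rho^2\log N$, the sampler mixes in $O(N\log N)$ steps, provided that the number of settings and the ratio of cost range to temperature are polynomial in $N$. At temperature $\rho^2(\log N)/96$, some instances need $\exp(\Omega(\sqrt N))$ steps.

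The upper bound extends to arbitrary convex costs after Gaussian smoothing of width $10\rho\sqrt{\log N}$. Its proof also shows that a Gaussian of this width makes a sum of $N$ independent discrete vectors of diameter $\rho$ exactly log-concave, in every dimension. For a version of COCA's slot problem with a linear tariff, bounded server parameters and a quadratic overflow cost that scales with the fleet, the sampler comes within $O(\log N)$ of the minimum cost in expectation.

### Keywords

Data center, Distributed optimization, Gibbs sampling, Log-concavity, Mixing time.

## 1. INTRODUCTION

An online controller can meet a long-term carbon target by pricing energy and then choosing, in each time slot, the server speeds and loads that minimize the priced cost. The COCA algorithm of Ren and He [20] works this way. It solves the slot problem by Gibbs sampling, so that servers revise their own speeds one at a time. Ren and He prove that the stationary distribution concentrates on the optimum as the sampler is cooled. They note an exponential worst-case complexity, yet observe fast convergence in experiments.

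There is a natural explanation. Apart from the discreteness of the speeds, the problem is convex, and each server is a small part of the system. However, convexity does not fit the usual conditions for rapid mixing. Those conditions bound the total interaction among servers, or the spectral width of the interaction matrix. When all servers draw on a common resource, these quantities are about $N$ times the effect of one server. Known results for large repulsive interactions treat only a few such resources or special structures (Section 6).

We show that, for quadratic costs, it is enough to bound the effect of a single server. The number of resources is irrelevant. The temperature must exceed the single-server effect by a factor of order $\log N$, and this factor is necessary in the worst case. The contributions are as follows.

- **Threshold.** For convex quadratic couplings of any rank, a temperature of $200\rho^2\log N$ gives near-linear mixing, up to a logarithm of the cost range (Theorem 1). At $\rho^2(\log N)/96$, mixing can take $\exp(\Omega(\sqrt N))$ steps (Theorem 5).

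- **Scope.** The upper bound also covers Gaussian-smoothed convex costs and convex costs with bounded Laplacian. For two-state servers, it extends the spectral condition of [1, 11] to arbitrarily many negative outliers, provided that they form a matrix with small diagonal (Theorem 3). A Hessian bound alone does not suffice (Theorem 5).

- **Approach.** We prove a discrete analogue of the Brascamp–Lieb covariance bound by a maximum principle in Fourier space. It yields the log-concavity statement of Theorem 2.

- **Performance.** For COCA's slot problem with a linear tariff and quadratic overflow cost, under the scaling of Section 4.3, the temperature can be as low as $O(\log N/N)$. The resulting expected error is $O(\log N)$ (Theorem 4).

Sections 2 and 3 give the model and the question. Section 4 states the upper bounds and Section 5 the lower bounds. Section 6 discusses earlier work, and Section 7 concludes. The theorems are proved in the appendix.

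**Table 1: Main notation.**

| Notation | Meaning |
|---|---|
| $N$, $K$ | Number of servers, maximum number of settings per server |
| $d$ | Number of shared resources |
| $c_i$, $a_i$ | Private cost and resource footprint of server $i$ |
| $\rho$ | Largest change in one footprint |
| $\Phi$, $G$ | Coupling cost, total cost |
| $\tau$, $\mu$ | Temperature, Gibbs distribution |

## 2. MODEL

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $Z$ is a standard Gaussian vector.

### 2.1 Servers and shared resources

There are $N\ge2$ servers. Server $i$ picks a setting $x_i$ from a set $\mathcal S_i$ of at most $K$ elements, where $K\ge2$. Setting $s$ has a private cost $c_i(s)\in\mathbb R$ and a footprint $a_i(s)\in\mathbb R^d$. The coordinates may represent power circuits, cooling zones, links or workload classes. We place no restriction on $d$ or on the private costs. The total cost is

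$$G(x)=\sum_{i=1}^N c_i(x_i)+\Phi(a(x)),\qquad a(x)=\sum_{i=1}^N a_i(x_i).\tag{1}$$

Fix $\rho>0$ such that $|a_i(s)-a_i(s')|\le\rho$ for all $i,s,s'$.

### 2.2 Coupling costs

We consider three classes of costs. Each comes with a condition on its parameters and the temperature $\tau>0$.

**(Q) Quadratic.** Here $\Phi(y)=|y|^2/2$ and $\tau\ge200\rho^2\log N$. Every convex quadratic takes this form after we apply a linear map to the footprints and move linear terms into the $c_i$.

**(S) Smoothed convex.** Here $\Phi(y)=-\tau\log\mathbb E\,R(y+bZ)$ and $b^2\ge100\rho^2\log N$. The function $R:\mathbb R^d\to[0,\infty)$ is log-concave and not almost everywhere zero. For example, $R=e^{-U/\tau}$ for any convex $U$. It may also be the indicator of a full-dimensional polytope, which softens any number of linear limits.

**(L) Bounded Laplacian.** Here $\Phi$ is convex and $C^2$ on $\mathbb R^d$, with $\operatorname{tr}\nabla^2\Phi\le\Lambda$ and $\tau\ge200\Lambda\rho^2\log N$.

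### 2.3 Load distribution

In COCA, the cost of a speed vector is itself a minimum over loads. Let server $i$ at setting $s$ accept a load $\ell\in[0,u_i(s)]$, where $u_i(s)\le u$. Its cost $c_i(s,\ell)$ is continuous, nondecreasing and $(1/L)$-strongly convex in $\ell$. A load $\ell_0\ge0$ may overflow to another site at cost $\ell_0^2/(2m)$. For a total workload $\lambda>0$, put

$$G(x)=\min\Big\{\sum_{i=1}^N c_i(x_i,\ell_i)+\frac{\ell_0^2}{2m}\ :\ \ell_0+\sum_{i=1}^N\ell_i=\lambda\Big\}.\tag{2}$$

The server model of [20] has power affine in the load, delay cost $\beta\ell/(s-\ell)$ at speed $s$, and a utilization cap below one. For $\beta>0$, it satisfies these assumptions with $u=s_{\max}$ and $L=s_{\max}^2/(2\beta)$, at every nonnegative energy price.

Problem (2) differs from the slot problem of [20] in two ways. Overflow replaces the hard capacity test. The tariff is also linear, so surplus on-site energy is credited.

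## 3. PROBLEM FORMULATION

The Gibbs distribution is $\mu(x)\propto e^{-G(x)/\tau}$. We use this standard weight in place of the weight $e^{\delta/G(x)}$ of [20].

**Algorithm 1: Distributed Gibbs sampling**

1. Start from any $x$.
2. Select a server $i$ uniformly at random.
3. Server $i$ adopts $s\in\mathcal S_i$ with probability proportional to $e^{-G(s,x_{-i})/\tau}$.
4. Return to step 2.

Let $t_{\rm mix}(\eta)$ be the number of updates needed to come within total variation distance $\eta$ of $\mu$ from every start. Define

$$\Gamma=N\log K+\frac{\max G-\min G}{\tau}.$$

Then $\mu(x)\ge e^{-\Gamma}$ for all $x$. Our bounds depend only on $\log\Gamma$, which is $O(\log N)$ for polynomially bounded data.

A lower temperature gives a better solution. The question is how low $\tau$ can be while $t_{\rm mix}$ stays small on every instance.

## 4. DISTRIBUTED OPTIMIZATION

### 4.1 Rapid mixing

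**Theorem 1.** *Let $G$ have the form (1) and satisfy (Q), (S) or (L). Then the following statements hold.*

**a.** *For $0<\eta<1$, we have $t_{\rm mix}(\eta)\le\lceil4N\log(\Gamma/\eta^2)\rceil$.*

**b.** *After at least $12N\log\Gamma$ updates from any start, the state $X$ satisfies*

$$\mathbb E\,G(X)-\min G\le\tau(N\log K+1).$$

PROOF. See Appendix A. ■

In [20], the selected server proposes a uniformly random setting and chooses between the old and new settings in proportion to their weights. That rule, used with the weights $e^{-G/\tau}$, satisfies the same bounds with $K$ times as many updates.

The covariance bound behind Theorem 1 has a simple probabilistic consequence.

**Theorem 2.** *Let $X_1,\dots,X_N$ be independent, finitely supported random vectors in $\mathbb R^d$, with $N\ge2$. Suppose that each support has squared diameter at most $1/(100\log N)$. If $Z$ is independent of them, then $X_1+\dots+X_N+Z$ has a log-concave density.*

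PROOF. See Appendix B. ■

The support of the sum may have diameter of order $N/\sqrt{\log N}$, far above the Gaussian width. The conclusion holds at every point, including the tails.

### 4.2 Adding a concave part

With two settings per server, a quadratic cost defines an Ising model. The theorem below allows an attractive interaction up to the spectral limit of [1, 11], together with a repulsive interaction of any rank.

**Theorem 3.** *Let $0<\delta\le1$, let $h\in\mathbb R^N$, and consider the distribution*

$$\mu(\sigma)\propto\exp\big(\tfrac12\sigma^\top(Q_+-Q_-)\sigma+h\cdot\sigma\big),\qquad\sigma\in\{\pm1\}^N.$$

*Suppose that $0\preceq Q_+\preceq(1-\delta)I$, that $Q_-\succeq0$, and that $(Q_-)_{ii}\le\delta/(800\log N)$ for all $i$. Then, with $\Gamma=\log(1/\min\mu)$,*

$$t_{\rm mix}(\eta)\le\big\lceil(4N/\delta)\log(\Gamma/\eta^2)\big\rceil.$$

PROOF. See Appendix C. ■

For fixed $\delta$, the matrix $Q_-$ may have an eigenvalue of order $N/\log N$, or $\sqrt N$ eigenvalues of order $\sqrt N/\log N$.

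### 4.3 Performance analysis for COCA

**Theorem 4.** *Let $G$ be the cost (2), under the assumptions of Section 2.3. Both conclusions of Theorem 1 hold whenever*

$$\tau\ge\frac{1600\,Lu\lambda\log N}{m^2}.$$

PROOF. See Appendix D. ■

Suppose that $L$, $u$ and $K$ are bounded, and that $\lambda=O(N)$ and $m=\Theta(N)$. Then we may take $\tau=\Theta(\log N/N)$, and the expected error is $O(\log N)$. If the cost range is polynomial in $N$, each server makes $O(\log N)$ updates on average. As in [20], each update calls a load distribution solver. The condition on $\tau$ does not involve the energy price, so it is unaffected by the length of the carbon deficit queue.

The standard drift argument [18] carries this error into the long-term guarantee. Fix an input sequence of $J$ slots, divided into frames of length $T$. Let $g(t)$ be the operating cost and $y(t)$ the net carbon deficit in slot $t$, with $|y(t)|\le Y$ for all decisions. Put $q(0)=0$ and $q(t+1)=[q(t)+y(t)]^+$.

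In each slot, apply Theorem 4 to $g+(q(t)/V)y$, where $V>0$ is fixed. Let $e=\tau(N\log K+1)$. Let $(g^*,y^*)$ come from any offline plan whose deficit is nonpositive over each frame. Conditionally on the past,

$$\mathbb E\Big[\tfrac12q(t+1)^2-\tfrac12q(t)^2+Vg(t)\Big]\le\tfrac12Y^2+Vg^*(t)+q(t)y^*(t)+Ve.$$

The queue moves by at most $Y$ per slot, so $\sum q(t)y^*(t)\le Y^2T(T-1)/2$ on each frame. Summing gives

$$\frac1J\sum_t\mathbb E\,g(t)+\frac{\mathbb E\,q(J)^2}{2VJ}\le\frac1J\sum_tg^*(t)+\frac{Y^2T}{2V}+e.$$

The total deficit is at most $q(J)$. Thus sampling adds only $e$ to the bound obtained with an exact solver.

## 5. LIMITS OF RAPID MIXING

One might expect the factor $\log N$ to be an artifact of the proof. One might also expect any convex cost with a bounded Hessian to behave like a quadratic. Both expectations are false.

**Theorem 5.** *The following statements hold, with two settings per server in parts a and b.*

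**a.** *If $\rho^2/4\le\tau\le\rho^2(\log N)/96$, there is an instance with $\Phi(y)=|y|^2/2$ for which*

$$t_{\rm mix}(1/4)\ge\tfrac14\exp\big(Ne^{-48\tau/\rho^2}/8\big)\ge\tfrac14\exp\big(\sqrt N/8\big).$$

**b.** *For large $N$, there is an instance with $0\preceq\nabla^2\Phi\preceq I$ and $\tau=\rho^2N^{1/5}/4$ for which $t_{\rm mix}(1/4)\ge\exp(\Omega(N^{2/5}))$.*

**c.** *For $N\ge e^7$, Theorem 2 becomes false, even for $d=1$, if $1/100$ is replaced by $28$.*

PROOF. See Appendix E. ■

The instances consist of many server pools, each with its own resource, and a small group of servers that uses every resource. Because its usage is discrete, each pool slightly prefers certain usage levels of the small group. The pools share the same preference, so these small effects add up to a large barrier.

## 6. RELATED WORK

**Gibbs sampling for resource management.** The starting point of this paper is the distributed solver of [20]. Markov approximation [9] develops the same approach for general network problems, including the standard bound of $\tau$ times the logarithm of the number of states on the stationary error. Good solutions of (1) and (2) can also be found by convex relaxation and rounding. Our results concern the convergence of the local sampler itself.

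**Spectral conditions.** Bauerschmidt and Bodineau [7], Eldan, Koehler and Zeitouni [11], Anari et al. [1], and Chen and Eldan [10] treat Ising models whose spectrum has width below one. Anari, Koehler and Vuong [2] go further for several structured families. Koehler, Lee and Risteski [14] allow outlying eigenvalues by using a different algorithm, whose running time is exponential in the total size of the negative outliers. The closest work that we know is by Mikulincer and Sohn [16], who analyze the Gibbs sampler with a single negative outlier. Theorem 3 allows any number of them, under its diagonal condition.

**Hard constraints.** Morris and Sinclair [17] prove polynomial mixing on knapsack solutions for a fixed number of constraints. Class (S) allows any number of constraints, but softens them.

**Techniques.** Several ingredients of the proofs are known.

- Duplicating the system is classical [12].
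- Banaszczyk [5] obtains Gaussian tails from the maximality of an unshifted sum.
- A factor $\sqrt{\log N}$ appears in the smoothing parameter of lattices [15].
- Barvinok and Hartigan [6] count integer points by showing that the center of a Fourier integral dominates.
- The passage from covariance to entropy in Appendix A.3 follows spectral and entropic independence [1, 3].
- Appendix C follows the decomposition of [7].

The main new step is Lemma 1, a discrete counterpart of the covariance bound of Brascamp and Lieb [8]. It controls a signed Fourier integral by maximizing its absolute mass over all phases.

## 7. CONCLUSION

For convex quadratic costs on any number of shared resources, the worst-case temperature threshold for rapid Gibbs sampling has order $\rho^2\log N$. The upper bound extends to smoothed convex costs and to load distribution with overflow. The exact constant, which lies between $1/96$ and $200$, remains open. We have not analyzed the hard capacity test, the clipped electricity bill or the reciprocal weight used in [20].

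## 8. REFERENCES

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: Optimal mixing of down-up random walks. In *STOC*, 2022.

[2] N. Anari, F. Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. In *STOC*, 2024.

[3] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

[4] D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

[5] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 296, 1993.

[6] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*, 45, 2010.

[7] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276, 2019.

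[8] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 1976.

[9] M. Chen, S. C. Liew, Z. Shao, and C. Kai. Markov approximation for combinatorial network optimization. *IEEE Trans. Inf. Theory*, 59, 2013.

[10] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

[11] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 182, 2022.

[12] J. Ginibre. General formulation of Griffiths' inequalities. *Commun. Math. Phys.*, 16, 1970.

[13] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

[14] F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

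[15] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 37, 2007.

[16] D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. Preprint, 2025.

[17] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 34, 2004.

[18] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[19] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[20] S. Ren and Y. He. COCA: Online distributed resource management for cost minimization and carbon neutrality in data centers. In *SC*, 2013.

# APPENDIX

We use two classical facts [8, 19].

- *Prékopa–Leindler inequality.* If nonnegative measurable functions satisfy $f_0((g+g')/2)^2\ge f_+(g)f_-(g')$ for all $g,g'$, then $(\int f_0)^2\ge\int f_+\int f_-$.
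- *Prékopa's theorem.* Integrating out some variables of a log-concave function gives a log-concave function.

Throughout, $0<\kappa\le1/(100\log N)$ and $\varepsilon=11\kappa$. In particular, $1/\kappa\ge69$ and $\varepsilon\le0.16$. We write $\gamma$ for the standard Gaussian density.

A *smoothed weight* is a function $W(y)=\mathbb E\,R(y+Z)$ with $R$ as in (S). It is positive. It is also finite, because $R$ is bounded by the exponential of an affine function.

## A. PROOF OF THEOREM 1

### A.1 Covariance bounds for signs

Let $n\le N$, and let $A$ be a matrix with columns $v_1,\dots,v_n$ in a Euclidean space of any dimension.

**Lemma 1.** *Suppose that $|v_i|^2\le\kappa$ for all $i$, and that $\sigma\in\{\pm1\}^n$ has law proportional to $e^{-|A\sigma|^2/2}$. Then, for all vectors $t$ and $u$,*

$$\mathbb E\,(t\cdot A\sigma+u\cdot\sigma)^2\le|t|^2+(1+\varepsilon)|u|^2.$$

PROOF. Write $\theta_i=g\cdot v_i$. For a phase vector $\phi\in\mathbb R^n$, define

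$$P_\phi(g)=\prod_{i=1}^n\cos(\theta_i+\phi_i),\qquad m_\phi(dg)=|P_\phi(g)|\gamma(g)\,dg.$$

The total mass of $m_\phi$ is continuous and periodic in $\phi$. Let $M>0$ be its maximum. Also define

$$B=\{g:\max_i|\theta_i|\le\pi/4\},\qquad p=2Ne^{-\pi^2/(32\kappa)}.$$

Since $N^{3/2}\le e^{0.015/\kappa}$ and $1/\kappa\ge69$, we have

$$16N\sqrt p\le23e^{-0.13/\kappa}\le\kappa.\tag{3}$$

*Step 1: tails.* Translating $g$ only changes the phases. Thus, for every $\phi$ and $w$,

$$\int e^{w\cdot g}\,dm_\phi=e^{|w|^2/2}\int dm_{\phi+A^\top w}\le Me^{|w|^2/2}.$$

Apply the Chernoff bound and a union bound. Also use $x^2/2\le\cosh x$ and $x^4/24\le\cosh x$ at $x=w\cdot g/|w|$. This gives

$$m_\phi(B^c)\le pM,\qquad\int(w\cdot g)^2dm_\phi\le4M|w|^2,\qquad\int(w\cdot g)^4dm_\phi\le40M|w|^4.\tag{4}$$

*Step 2: the center dominates.* If $|\theta|,|\theta'|\le\pi/4$, then $\cos(\theta+\theta')\ge0$. So for every real $\psi$,

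$$|\cos(\theta+\psi)\cos(\theta'-\psi)|=\tfrac12\big|\cos(\theta+\theta')+\cos(\theta-\theta'+2\psi)\big|\le\cos^2\frac{\theta+\theta'}2.$$

The set $B$ is convex and $\gamma$ is log-concave. The Prékopa–Leindler inequality therefore applies to $f_\pm=\mathbf 1_B|P_{\pm\phi}|\gamma$ and $f_0=\mathbf 1_BP_0\gamma$. The substitution $g\mapsto-g$ shows that $\int f_+=\int f_-$. Hence $m_\phi(B)\le m_0(B)$ for every $\phi$.

At a maximizing phase, (4) now gives $m_0(B)\ge(1-p)M$. Since $P_0>0$ on $B$,

$$\mathcal Z:=2^{-n}\sum_\sigma e^{-|A\sigma|^2/2}=\int P_0\gamma\ge(1-2p)M.\tag{5}$$

The equality uses $e^{-|y|^2/2}=\int e^{\mathrm ig\cdot y}\gamma(g)\,dg$.

*Step 3: second moments.* Put $Y=t\cdot A\sigma+u\cdot\sigma$. The same Fourier identity gives, for real $s$,

$$\mathcal Z\,\mathbb Ee^{\mathrm isY}=\int P_{su}(g+st)\gamma(g)\,dg=\int e^{st\cdot g-s^2|t|^2/2}P_{su}(g)\gamma(g)\,dg.$$

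Differentiating twice at $s=0$ yields $\mathcal Z\,\mathbb EY^2=-\int H\gamma$, where

$$H=\big((t\cdot g)^2-|t|^2\big)P_0+2(t\cdot g)\sum_iu_iP_{\pi e_i/2}+\sum_{i,j}u_iu_jP_{\pi(e_i+e_j)/2}.\tag{6}$$

Here the $e_i$ are the standard basis vectors. On $B$, we can rewrite this as

$$H=P_0\Big[\Big(t\cdot g-\sum_iu_i\tan\theta_i\Big)^2-|t|^2-\sum_iu_i^2\sec^2\theta_i\Big].$$

Drop the square, and use $\sec^2\theta\le1+2\theta^2$ for $|\theta|\le\pi/4$. By (4),

$$-\int_BH\gamma\le M\big(|t|^2+(1+8\kappa)|u|^2\big).$$

On $B^c$, apply (4) and Cauchy–Schwarz to each term of (6):

$$\int_{B^c}|H|\gamma\le M\sqrt p\,\big(8|t|^2+4|t|\|u\|_1+\|u\|_1^2\big)\le M\sqrt p\,\big(10|t|^2+3N|u|^2\big).$$

Dividing by (5), we obtain

$$\mathbb EY^2\le\frac{|t|^2}{\alpha_1}+\frac{|u|^2}{\alpha_2},\qquad\alpha_1=1-12\sqrt p,\quad\alpha_2=1-8\kappa-4N\sqrt p.\tag{7}$$

*Step 4: removing the error in $t$.* The variable $Y$ depends only on $w=A^\top t+u$. For any positive $\alpha_1,\alpha_2$,

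$$\min_{A^\top t'+u'=w}\Big(\frac{|t'|^2}{\alpha_1}+\frac{|u'|^2}{\alpha_2}\Big)=w^\top(\alpha_1A^\top A+\alpha_2I)^{-1}w.\tag{8}$$

By (3) and $\|A^\top A\|\le N$, the values in (7) satisfy

$$\alpha_1A^\top A+\alpha_2I\succeq A^\top A+(1-9\kappa)I\succeq A^\top A+(1+\varepsilon)^{-1}I.$$

Therefore $\mathbb EY^2\le w^\top(A^\top A+(1+\varepsilon)^{-1}I)^{-1}w$. Applying (8) with the parameters $1$ and $(1+\varepsilon)^{-1}$ finishes the proof. ■

The coefficient of $|t|^2$ is exactly one. This is what makes Prékopa's theorem available in Lemma 3.

**Lemma 2.** *Suppose that $|v_i|^2\le\kappa/2$ for all $i$, and that $\sigma$ has law proportional to $e^{h\cdot\sigma-|A\sigma|^2/2}$ for some $h\in\mathbb R^n$. Then*

$$\operatorname{Var}(t\cdot A\sigma+u\cdot\sigma)\le|t|^2+(1+\varepsilon)|u|^2.$$

PROOF. Take an independent copy $\sigma'$. Condition on the set $D=\{i:\sigma_i\ne\sigma_i'\}$ and on the common signs outside $D$. The field terms on $D$ cancel. By the parallelogram identity, $\sigma_D$ has conditional law proportional to $e^{-|\sqrt2A_D\sigma_D|^2/2}$.

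A variance is half the mean squared difference of two independent copies. By Lemma 1, the variance in question is

$$\mathbb E\big(t\cdot\sqrt2A_D\sigma_D+\sqrt2u_D\cdot\sigma_D\big)^2\le|t|^2+2(1+\varepsilon)\sum_iu_i^2\Pr(i\in D).$$

Finally, $\Pr(i\in D)\le1/2$. ■

**Lemma 3.** *Suppose that $|v_i|^2\le\kappa/2$ for all $i$, and that $\sigma$ has law proportional to $W(A\sigma)$ for a smoothed weight $W$. Then $\operatorname{Cov}(\sigma)\preceq(1+\varepsilon)I$.*

PROOF. Define

$$\Psi(z,h)=\sum_\sigma\exp\Big(h\cdot\sigma-\tfrac12|A\sigma-z|^2-\tfrac{1+\varepsilon}2|h|^2\Big).$$

The second derivative of $\log\Psi$ in direction $(t,u)$ is

$$\operatorname{Var}(t\cdot A\sigma+u\cdot\sigma)-|t|^2-(1+\varepsilon)|u|^2,$$

where the variance is under the law of Lemma 2 with field $h+A^\top z$. Hence $\Psi$ is jointly log-concave.

By Prékopa's theorem, $h\mapsto\int R(z)\Psi(z,h)\,dz$ is log-concave. This function is a constant multiple of $e^{-(1+\varepsilon)|h|^2/2}\,\mathbb Ee^{h\cdot\sigma}$. The Hessian of its logarithm at $h=0$ is $\operatorname{Cov}(\sigma)-(1+\varepsilon)I$. ■

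### A.2 General settings

Call a distribution on the settings of at most $N$ servers *admissible* if it has the form

$$\mu(x)\propto W(a(x))\prod_i\omega_i(x_i),$$

where $W$ is a smoothed weight, each $\omega_i$ is positive, and $|a_i(s)-a_i(s')|^2\le\kappa$ for all $i,s,s'$. This class is closed under changing the $\omega_i$ and under conditioning on some servers' settings.

**Lemma 4.** *If $\mu$ is admissible, then for all functions $f_i:\mathcal S_i\to\mathbb R$,*

$$\operatorname{Var}_\mu\Big(\sum_if_i(x_i)\Big)\le(1+\varepsilon)\sum_i\operatorname{Var}_\mu f_i(x_i).$$

PROOF. Take independent $x,x'\sim\mu$, and condition on the unordered pairs $\{x_i,x_i'\}=\{s_i,s_i'\}$. Where $s_i\ne s_i'$, let $\sigma_i=1$ if $x_i=s_i$ and $\sigma_i=-1$ otherwise.

The product of the private weights of the two copies does not depend on $\sigma$. Moreover,

$$(a(x),a(x'))=\text{const}+\sum_i\sigma_i(w_i,-w_i),\qquad w_i=\tfrac12\big(a_i(s_i)-a_i(s_i')\big).$$

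Each vector $(w_i,-w_i)$ has squared norm at most $\kappa/2$. The function $W(y)W(y')$ is a smoothed weight on $\mathbb R^{2d}$, and so are its translates. Thus Lemma 3 applies to $\sigma$. Exchanging the two copies shows that $\sigma$ has conditional mean zero.

Apply Lemma 3 to the vector with entries $f_i(s_i)-f_i(s_i')$, and remove the conditioning:

$$\mathbb E\Big(\sum_i\big(f_i(x_i)-f_i(x_i')\big)\Big)^2\le(1+\varepsilon)\sum_i\mathbb E\big(f_i(x_i)-f_i(x_i')\big)^2.$$

Dividing by two gives the claim. ■

### A.3 From variance to entropy

Write $D(\nu\|\mu)$ for relative entropy. Write $D_i(\nu\|\mu)$ for the relative entropy between the conditional laws of $x_i$ given $x_{-i}$, averaged over $\nu$. We say that $\mu$ *factorizes with constant $C$* if, for all $\nu$,

$$D(\nu\|\mu)\le C\sum_iD_i(\nu\|\mu).\tag{9}$$

**Lemma 5.** *Every admissible distribution factorizes with constant $2$.*

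PROOF. By continuity, assume that $\nu$ has full support. Put $\alpha=1/(1+\varepsilon)$. For positive functions $z_i$ on $\mathcal S_i$, define

$$F(z)=\log\mathbb E_\mu\prod_iz_i(x_i)^\alpha.$$

The second derivative of $F$ in a direction $(w_i)$ is

$$\alpha^2\operatorname{Var}\Big(\sum_i\frac{w_i}{z_i}\Big)-\alpha\sum_i\mathbb E\Big(\frac{w_i}{z_i}\Big)^2,$$

computed under the admissible law proportional to $\mu\prod_iz_i^\alpha$. By Lemma 4, $F$ is concave. Its tangent at $z\equiv1$ gives $F(z)\le\alpha\sum_i(\mathbb E_\mu z_i-1)$.

Take $z_i=\nu_i/\mu_i$, the ratio of the marginals, so that $F(z)\le0$. The variational formula for relative entropy gives

$$D(\nu\|\mu)\ge\alpha\sum_i\mathbb E_\nu\log z_i-F(z)\ge\alpha\sum_iD(\nu_i\|\mu_i).\tag{10}$$

Let $C_k$ be the best constant in (9) for admissible laws on $k$ servers, so that $C_1=1$. For $k\ge2$, sum the chain rule over $i$ and use (10):

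$$(k-1-\varepsilon)D(\nu\|\mu)\le\sum_i\mathbb E_\nu D\big(\nu(\cdot\mid x_i)\,\|\,\mu(\cdot\mid x_i)\big)\le(k-1)C_{k-1}\sum_jD_j(\nu\|\mu).$$

Hence, for $k\le N$,

$$C_k\le\prod_{j=1}^{N-1}\Big(1-\frac\varepsilon j\Big)^{-1}\le\exp\frac{\varepsilon(1+\log N)}{1-\varepsilon}\le e^{0.27/0.84}<2.\qquad■$$

**Lemma 6** (the perturbation argument of [13]). *Suppose that $\mu$ is admissible and $\mu'\propto\mu\chi$, where $e^{-1/2}\le\chi\le1$. Then $\mu'$ factorizes with constant $4$.*

PROOF. For $f>0$, define

$$\operatorname{Ent}_\mu f=\inf_{c>0}\mathbb E_\mu\big[f\log(f/c)-f+c\big].\tag{11}$$

Define $\operatorname{Ent}^i_\mu f$ in the same way, allowing $c$ to depend on $x_{-i}$. Then (9) is equivalent to $\operatorname{Ent}_\mu f\le C\sum_i\operatorname{Ent}^i_\mu f$ for all $f>0$.

The integrand in (11) is nonnegative, so inserting $\chi$ multiplies each side by a factor in $[e^{-1/2},1]$. The normalizing constant cancels, and $2e^{1/2}<4$. ■

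### A.4 Completing the proof

Take $\kappa=1/(100\log N)$. We first show that $\mu$ factorizes with constant $4$ in each case.

*Case (S).* Dividing the footprints by $b$ shows that $\mu$ is admissible.

*Case (Q).* The function $e^{-|y|^2/4}$ is a multiple of $\gamma*\gamma$, so it is a smoothed weight. Multiplying the footprints by $\sqrt{2/\tau}$ shows that $\mu$ is admissible, since $2\rho^2/\tau\le\kappa$.

*Case (L).* Put $b^2=100\rho^2\log N$ and $F(y)=\Phi(by)/\tau$. Then $F$ is convex and $\operatorname{tr}\nabla^2F\le1/2$. Define

$$U(z)=\max_y\big[F(y)-\tfrac12|y-z|^2\big].$$

The unique maximizer satisfies $z=y-\nabla F(y)$. Consequently,

$$\nabla U(z)=\nabla F(y),\qquad\nabla^2U(z)=\nabla^2F(y)\big(I-\nabla^2F(y)\big)^{-1}.$$

So $U$ is convex and $\operatorname{tr}\nabla^2U\le1$.

Fix $y$, and put $w=\nabla F(y)$ and $z=y-w$. Then $F(y)=U(z)+|w|^2/2$, and a Gaussian shift gives

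$$\mathbb Ee^{-U(y+Z)}=e^{-F(y)}\,\mathbb Ee^{-\Delta},\qquad\Delta=U(z+Z)-U(z)-w\cdot Z\ge0.$$

Also $\mathbb E\Delta=\frac12\int_0^1\mathbb E\operatorname{tr}\nabla^2U(z+\sqrt sZ)\,ds\le\frac12$. By Jensen's inequality, $e^{-1/2}\le\mathbb Ee^{-\Delta}\le1$. Lemma 6 now applies, with the footprints divided by $b$.

*Mixing.* Updating server $i$ lowers $D(\nu\|\mu)$ by exactly $D_i(\nu\|\mu)$. By convexity and (9), one step of Algorithm 1 multiplies the relative entropy by at most $1-1/(CN)$. Its initial value is at most $\Gamma$. With $C=4$, Pinsker's inequality proves part a.

*Cost.* The entropy $H(\mu)$ is at most $N\log K$, and

$$\mathbb E_\mu G-\tau H(\mu)=-\tau\log\sum_xe^{-G(x)/\tau}\le\min G.$$

Part a with $\eta=1/\Gamma$ adds an error of at most $(\max G-\min G)/\Gamma\le\tau$. This proves part b. ■

For the proposal rule described after Theorem 1, each transition probability is at least $1/K$ times that of Algorithm 1. Its kernel is therefore a mixture of Algorithm 1, with weight $1/K$, and another kernel that preserves $\mu$. It multiplies the relative entropy by at most $1-1/(CNK)$.

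## B. PROOF OF THEOREM 2

Let $S=\sum_iX_i$. The Hessian of the log-density of $S+Z$ at $z$ is $\operatorname{Cov}_z(S)-I$. Here the covariance is under the product law reweighted by $e^{-|S-z|^2/2}$.

Take two independent copies from that law and condition on the unordered pairs, as in Lemma 4. Then $S-S'=2\sum_i\sigma_iw_i$, where $|w_i|^2\le\kappa/4$ and $\kappa=1/(100\log N)$. Let $A$ have columns $\sqrt2w_i$. By the parallelogram identity, $\sigma$ has law proportional to $e^{-|A\sigma|^2/2}$. Lemma 1 with $u=0$ gives

$$\operatorname{Var}_z(t\cdot S)=\tfrac12\mathbb E\big(t\cdot(S-S')\big)^2=\mathbb E(t\cdot A\sigma)^2\le|t|^2.$$

The Hessian is therefore negative semidefinite. ■

## C. PROOF OF THEOREM 3

Take $\kappa=\delta/(100\log N)$. Write $Q_-=A^\top A$ and $S=Q_+^{1/2}\sigma$. Put $\vartheta=(1+\varepsilon)(1-\delta)$, so that $\vartheta\le1-\delta/2$.

Draw $\sigma\sim\mu$ and set $y=S+Z$. The conditional law of $\sigma$ given $y$ is

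$$\mu_y(\sigma)\propto\exp\big(h\cdot\sigma+y\cdot S-\tfrac12|A\sigma|^2\big).$$

It is admissible, with weight $e^{-|\cdot|^2/4}$ and footprints $\sqrt2\sigma_iv_i$, because $8(Q_-)_{ii}\le\kappa$. By Lemma 2, $\operatorname{Cov}_{\mu_y}(S)\preceq\vartheta I$ for every $y$.

For $f>0$, let $F(y)=\mathbb E_{\mu_y}f$. The negative log-density of $y$ has Hessian $I-\operatorname{Cov}_{\mu_y}(S)\succeq(1-\vartheta)I$. Under this curvature bound, the Bakry–Émery theorem [4] states that

$$\operatorname{Ent}F\le\frac1{2(1-\vartheta)}\,\mathbb E\frac{|\nabla F|^2}{F}.$$

Since the covariance bound holds for all $y$, we also have $\log\mathbb E_{\mu_y}e^{t\cdot(S-\mathbb E_{\mu_y}S)}\le\vartheta|t|^2/2$. The variational formula for relative entropy then gives

$$|\mathbb E_\nu S-\mathbb E_{\mu_y}S|^2\le2\vartheta D(\nu\|\mu_y).$$

For $\nu=f\mu_y/F(y)$, this reads $|\nabla F|^2/F\le2\vartheta\operatorname{Ent}_{\mu_y}f$. Combining these bounds with Lemma 5,

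$$\operatorname{Ent}_\mu f=\mathbb E\operatorname{Ent}_{\mu_y}f+\operatorname{Ent}F\le\frac{\mathbb E\operatorname{Ent}_{\mu_y}f}{1-\vartheta}\le\frac4\delta\sum_i\mathbb E\operatorname{Ent}^i_{\mu_y}f\le\frac4\delta\sum_i\operatorname{Ent}^i_\mu f.$$

The last step holds because allowing $c$ in (11) to depend on $y$ can only lower the infimum. Thus (9) holds with $C=4/\delta$, and the mixing argument of Appendix A.4 applies. ■

## D. PROOF OF THEOREM 4

*Step 1: a price representation.* Let $\ell_i(s;\xi)$ minimize $c_i(s,\ell)-\xi\ell$. As a function of the price $\xi\ge0$, it is nondecreasing, $L$-Lipschitz, at most $u$, and zero at $\xi=0$. The minimum value is $c_i(s,0)-\int_0^\xi\ell_i(s;r)\,dr$.

Put $\bar\xi=\lambda/m$ and define

$$f_x(\xi)=\lambda\xi-\frac{m\xi^2}2-\sum_i\int_0^\xi\ell_i(x_i;r)\,dr.$$

This function is $m$-strongly concave, and its derivative vanishes at some $\xi_*\in[0,\bar\xi]$. At that price, the loads $\ell_i(x_i;\xi_*)$ and $\ell_0=m\xi_*$ sum to $\lambda$ and minimize the Lagrangian of (2). Hence

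$$G(x)=\sum_ic_i(x_i,0)+f_x(\xi_*).$$

*Step 2: footprints.* Let $a_i(s)=\partial_\xi\ell_i(s;\cdot)\in L^2[0,\bar\xi]$. These functions are nonnegative and have squared norm at most $Lu$. We may therefore take $\rho^2=2Lu$.

Let $\mathcal H$ be their span, a finite-dimensional Euclidean space. Let $k_\xi$ be the projection onto $\mathcal H$ of the function $r\mapsto(\xi-r)^+$. Then

$$f_x(\xi)=\lambda\xi-\frac{m\xi^2}2-\langle a(x),k_\xi\rangle,\qquad|k_\xi-k_{\xi'}|^2\le\bar\xi\,(\xi-\xi')^2.$$

*Step 3: comparison with a smoothed cost.* Put $b^2=200Lu\log N$. The hypothesis of the theorem says that $\tau\ge8b^2\bar\xi/m$. Define a convex function on $\mathcal H$ by

$$U(z)=\max_{0\le\xi\le\bar\xi}\Big[\lambda\xi-\frac{m\xi^2}2-\langle z,k_\xi\rangle+\frac{b^2|k_\xi|^2}{2\tau}\Big].$$

Let $Z$ be standard Gaussian on $\mathcal H$. Shifting $Z$ by $bk_{\xi_*}/\tau$ gives

$$\mathbb Ee^{-U(a(x)+bZ)/\tau}=e^{-f_x(\xi_*)/\tau}\,\mathbb Ee^{-\Delta/\tau},$$

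where

$$\Delta=\max_{0\le\xi\le\bar\xi}\Big[f_x(\xi)-f_x(\xi_*)-b\langle Z,k_\xi-k_{\xi_*}\rangle+\frac{b^2|k_\xi-k_{\xi_*}|^2}{2\tau}\Big]\ge0.$$

Let $B_*=\max_{0\le r\le\bar\xi}|\langle Z,\mathbf 1_{[0,r]}\rangle|$, so that $|\langle Z,k_\xi-k_{\xi_*}\rangle|\le B_*|\xi-\xi_*|$. Realize $Z$ as the projection of white noise onto $\mathcal H$. Then $\langle Z,\mathbf 1_{[0,r]}\rangle$ is the conditional expectation, given $Z$, of a Brownian motion at time $r$. Jensen's and Doob's inequalities give $\mathbb EB_*^2\le4\bar\xi$.

By strong concavity and $b^2\bar\xi/(2\tau)\le m/4$,

$$\Delta\le\max_{r\ge0}\big[-mr^2/4+bB_*r\big]=b^2B_*^2/m.$$

Therefore $\mathbb E\Delta\le4b^2\bar\xi/m\le\tau/2$, and so $e^{-1/2}\le\mathbb Ee^{-\Delta/\tau}\le1$.

The distribution with coupling weight $\mathbb Ee^{-U(a(x)+bZ)/\tau}$ and private costs $c_i(x_i,0)$ satisfies (S). By Lemma 6, $\mu$ factorizes with constant $4$. The mixing and cost arguments of Appendix A.4 complete the proof. ■

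## E. PROOF OF THEOREM 5

### E.1 One pool

Let $S$ be a sum of $n$ independent uniform signs, where $n$ is odd. For $0<c\le1$, define the even function

$$\Xi_c(y)=\mathbb Ee^{-c(S+y)^2/2}.$$

Let $p_*=\Pr(S=1)$, the largest point probability of $S$. For odd $s$ with $1\le s\le n$,

$$\frac{\Pr(S=s+2)}{\Pr(S=s)}=\frac{n-s}{n+s+2}\ge1-\frac{2(s+1)}n.$$

Multiplying these ratios shows that $\Pr(S=s)\ge p_*(1-s^2/n)$ for every odd $s$.

Poisson summation gives

$$E:=\sum_{j\text{ even}}e^{-cj^2/2}=\sqrt{\frac\pi{2c}}\sum_{l\in\mathbb Z}e^{-\pi^2l^2/(2c)},$$

$$O:=\sum_{j\text{ odd}}e^{-cj^2/2}=\sqrt{\frac\pi{2c}}\sum_{l\in\mathbb Z}(-1)^le^{-\pi^2l^2/(2c)}.$$

Put $\zeta=e^{-5/c}$. The alternating sum is at most one, so $E/O\ge1+2\zeta$. Differentiating the first identity in $c$ gives $\sum_{j\text{ even}}j^2e^{-cj^2/2}\le E/c$.

Now $\Xi_c(0)\le p_*O$, while

$$\Xi_c(1)\ge p_*\sum_{j\text{ even}}\Big(1-\frac{(j-1)^2}n\Big)e^{-cj^2/2}.$$

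It follows that, whenever $n\ge1+1/c$,

$$\frac{\Xi_c(1)}{\Xi_c(0)}\ge(1+2\zeta)\Big(1-\frac{1+1/c}n\Big).\tag{12}$$

Choose an odd $n$ with $e^{6.4/c}\le n\le e^{7/c}-1$. Since $4/c\le e^{1.4/c}$, we have $(1+1/c)/n\le\zeta/2$. Hence

$$\Xi_c(\pm1)\ge(1+\zeta)\,\Xi_c(0).\tag{13}$$

Thus the density of $\sqrt c\,S+Z$ is not log-concave. Take $c=7/\log N$, so that $n\le N$ and each summand has squared diameter $28/\log N$. Padding with zero summands proves part c.

### E.2 Many pools

Put $c=\rho^2/(4\tau)$. Let $k$ be even, with $k^2(n+1)\le N$, and use $d=k^2$ resources. Each server has a setting $\sigma_i\in\{\pm1\}$ and no private cost. The footprints are as follows.

- For each resource $j$, a pool of $n$ servers has footprints $(\rho/2)\sigma_ie_j$.
- A further $k$ servers have footprints $(\rho/(2k))\sigma_i(1,\dots,1)$.
- All remaining servers have zero footprint.

Every footprint changes by at most $\rho$. Let $s_j$ be the sum of the signs in pool $j$, and let $s_0$ be the sum for the further $k$ servers.

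For an even function $\varphi$, let $\Phi(y)=\tau\sum_j\varphi(2y_j/\rho)$. Then $G/\tau=\sum_j\varphi(s_j+s_0/k)$. Put $\Xi(y)=\mathbb Ee^{-\varphi(S+y)}$. Summing over the pools gives

$$\frac{\mu(s_0=0)}{\mu(s_0>0)}\le\frac{\mu(s_0=0)}{\mu(s_0=k)}\le2^k\Big(\frac{\Xi(0)}{\Xi(1)}\Big)^{k^2}=:r.$$

Start the sampler from $\mu(\cdot\mid s_0>0)$. Its law at each time is at most $\mu/\mu(s_0>0)$, so it visits $\{s_0=0\}$ within $t$ steps with probability at most $tr$. It cannot reach $s_0<0$ without such a visit. By symmetry, $\mu(s_0\le0)\ge1/2$. Therefore

$$t_{\rm mix}(1/4)\ge\frac1{4r}.\tag{14}$$

*Part a.* Take $\varphi(y)=cy^2/2$, so that $\Phi(y)=|y|^2/2$. The hypothesis says that $24/\log N\le c\le1$. Choose $n$ as in (13), and let $k$ be the largest even integer with $k^2\le Ne^{-7/c}$.

Since $Ne^{-7/c}\ge e^{17/c}$, we have $k^2\ge Ne^{-7/c}/2$ and $k\zeta\ge4$. By (13),

$$\log(1/r)\ge\frac{k^2\zeta}2-k\ge\frac{k^2\zeta}4\ge\frac{Ne^{-12/c}}8.$$

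Together with (14), this proves part a.

*Part b.* Here $c=N^{-1/5}$. Take

$$\varphi(y)=\frac{cy^2}4-\frac c{2\pi^2}\cos(\pi y).$$

Then $0\le\varphi''\le c$, so $0\preceq\nabla^2\Phi\preceq I$. Let $n$ be the smallest odd integer that is at least $100/c^2$. Since $S$ is odd, (12) applied with $c/2$ gives

$$\frac{\Xi(1)}{\Xi(0)}=e^{c/\pi^2}\,\frac{\Xi_{c/2}(1)}{\Xi_{c/2}(0)}\ge\Big(1+\frac c{10}\Big)\Big(1-\frac{3c}{100}\Big)\ge1+\frac c{20}.$$

The largest permitted even $k$ has $k^2=\Theta(N^{3/5})$. Hence

$$\log(1/r)\ge k^2\log(1+c/20)-k=\Omega(N^{2/5}),$$

and (14) proves part b. ■
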